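\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\thetait}[1]{\theta^{(#1)}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\title{Why Models Don't Collapse:\\
A Short Proof of the Consistency of Iterative MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

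\begin{document}
\maketitle

\begin{abstract}
When a generative model is repeatedly refitted on a dataset that keeps
absorbing its own samples, the share of real data tends to zero. Barzilai
and Shamir proved that for smooth parametric families, maximum likelihood
estimation (MLE) still has error of order $n^{-1/2}$ after $T$ rounds,
provided the batch size $n$ is polylogarithmic in $T$. We give a short,
elementary proof of their theorem. Instead of linearizing each update, we
use strong convexity to compare models whose training sets differ in size
by a constant factor. These comparisons sum to a geometric series, and the
only concentration result required is a scalar Chernoff bound. The proof
also yields more: the batch size need not depend on $T$, and a single error
bound holds for all rounds simultaneously.
\end{abstract}

\section{Introduction}

The output of one generative model often becomes training data for the
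next. Estimation errors can then be inherited and compounded, an effect
known as \emph{model collapse} \citep{shumailov2024}. A basic way to study
this is to start from $n$ real samples, fit a model, append $n$ samples
drawn from it, refit on everything collected so far, and repeat. Only a
fraction $1/T$ of the data behind the $T$-th model is real.

\citet{barzilai2025} showed that MLE withstands this process under
classical smoothness conditions. In dimension $d$, their main theorem
bounds the error of the $T$-th model by $O(\sqrt{\log(4d/\delta)/n})$ with
probability $1-\delta$, once $n\gtrsim(\log T+1)^2\log^2(7dT/\delta)$.
Their proof expands the likelihood equation at every round, inverts a
perturbed Hessian, and compares the inverse with the inverse Fisher
information. This produces a weighted martingale and a remainder that grows
with $T$. Controlling them takes nine lemmas, a one-step consistency
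proposition, and the vector and matrix martingale inequalities of
\citet{jin2019} and \citet{tropp2012}.

We show that the linearization can be dispensed with. Strong convexity
bounds the distance between the models at any two times $s<t$ by the
gradient, at the earlier model, of the data added in between. If $t/s$ is a
constant close enough to $1$, the feedback from the intermediate models
accounts for at most half of the largest displacement in that window. What
remains is sampling noise, which decays geometrically from one window to
the next.

The proof consists of a Chernoff bound (Lemma~\ref{lem:concentration}), the
deterministic argument just described (Lemma~\ref{lem:stability}), and an
induction that keeps the models near the truth. As nothing in it grows with
$T$, it gives a bound for the whole infinite trajectory
(Theorem~\ref{thm:main}), from which the original statement follows
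(Corollary~\ref{cor:original}). No result of \citet{barzilai2025} is
assumed.

\section{Related Work}

The benefit of accumulating data was established for linear regression by
\citet{gerstgrasser2024}, and for exponential families by \citet{dey2024}
in the limit $n\to\infty$ with $T$ fixed. The closest work is
\citet{barzilai2025}. Besides the setting and assumptions, we take three
ideas from it: old gradients cancel at a fitted model, derivatives of each
batch concentrate at the parameter that generated the batch, and curvature
can be maintained by induction using the Lipschitz continuity of the
Hessian.

Among later works, \citet{jinyu2026} treat a high-dimensional ranking model
through a quadratic approximation at each round, with a restriction on the
number of rounds. \citet{wu2026} study networks of interacting models, with
finite-sample results for linear regression and asymptotic results for
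M-estimators. Infinite horizons also arise for parametric martingale
posteriors \citep{fong2024}, where refitting is replaced by a natural
gradient step that makes the parameter an exact martingale. We know of no
earlier simplification of the theorem of Barzilai and Shamir, nor of a
version in their generality with $n$ independent of $T$.

Our tools have precedents in other fields. Summing noise over time windows
is a classical device in stochastic approximation
\citep{kushner1978,borkar2008,qiu2024}, and for step sizes $1/t$ the
windows grow geometrically. Bounding the movement of a minimizer by strong
convexity is the usual route to algorithmic stability \citep{bousquet2002}.
Finally, the fact that a bounded Hessian controls exponential moments of
the score is known for location families in the sampling literature
(\citealp{negrea2022}; see \citealp[Appendix~B.1]{chewi2026}, for a recent
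use).

\section{Setting and Notation}

\subsection{Notation}

The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector and the
operator norm of a matrix or tensor, and $B_r(\theta)$ is the closed ball
of radius $r$ around $\theta$. All derivatives are taken in the parameter.
We write $\E_\theta$ and $\P_\theta$ when $\bx\sim p_\theta$. A twice
differentiable function is \emph{$m$-strongly convex} on a ball if all
eigenvalues of its Hessian are at least $m$ there. Sums over $j<t$ start at
$j=0$.

\subsection{Iterative Maximum Likelihood Estimation}

Let $\{p_\theta\}_{\theta\in\Theta}$, with $\Theta\subseteq\R^d$, be
densities on a space $\Xcal$, and put $f_\theta:=-\log p_\theta$. The
process starts at the true parameter $\thetait{0}:=\theta^\star$. Given the
past, batch $t\geq0$ consists of i.i.d.\ samples
$\bx^{(t)}_1,\ldots,\bx^{(t)}_n$ from $p_{\thetait{t}}$. Define
\[
  \ell_t(\theta):=\frac1n\sum_{i=1}^n f_\theta(\bx^{(t)}_i),
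  \qquad
  L_t:=\sum_{j<t}\ell_j .
\]
For $t\geq1$, the model $\thetait{t}$ is a stationary point of $L_t$
nearest to $\thetait{t-1}$, with ties broken measurably. This is the rule
analyzed by \citet{barzilai2025}; see the paragraph before their
Theorem~4.1 and the proof of their Proposition~C.1. If there is no such
point, the process stops. Our theorem includes the assertion that, with
high probability, it never does.

The following assumptions are those of \citet{barzilai2025}.

\begin{assumption}[Regularity]\label{ass:regularity}
$\Theta$ contains $B_r(\theta^\star)$ for some $r>0$. Different parameters
give different densities, and all the densities are positive on the same
set, which we take to be $\Xcal$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smoothness}
The map $\theta\mapsto f_\theta(\bx)$ is of class $C^3$ for each $\bx$, and
derivatives in $\theta$ commute with integration over $\bx$. There are
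$K_1,K_2,K_3>0$ such that every $\theta\in B_r(\theta^\star)$ satisfies
\begin{enumerate}[label=(\Alph*),ref=2.\Alph*]
  \item\label{ass:tail}
  $\P_\theta(\norm{\nabla f_\theta(\bx)}\geq u)\leq 2e^{-u^2/(2K_1^2)}$
  for all $u\geq0$;
  \item\label{ass:hessian}
  $\norm{\nabla^2 f_\theta(\bx)}\leq K_2$ for all $\bx\in\Xcal$;
  \item\label{ass:third}
  $\norm{\nabla^3 f_\theta(\bx)}\leq K_3$ for all $\bx\in\Xcal$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Fisher information]\label{ass:fisher}
For some $\lambda_0>0$, all eigenvalues of
$\Ical(\theta):=\E_\theta[\nabla f_\theta\nabla f_\theta^\top]$ are at
least $\lambda_0$ whenever $\theta\in B_r(\theta^\star)$.
\end{assumption}

\section{Consistency of Iterative MLE}

Our result states that one sufficiently large batch size keeps every future
model accurate.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:regularity}--\ref{ass:fisher} hold, except
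possibly for Assumption~\ref{ass:tail}. There are $c_0,C_0>0$, determined
by $K_2,K_3,\lambda_0$ and $r$, with the following property. If
$\delta\in(0,1)$ and $n\geq c_0(d+\log(1/\delta))$, then with probability
at least $1-\delta$ the process never stops and
\[
  \sup_{t\geq0}\norm{\thetait{t}-\theta^\star}
  \leq C_0\sqrt{\frac{d+\log(1/\delta)}{n}} .
\]
\end{theorem}

The term $d$ is unavoidable, since for a Gaussian with unknown mean and
identity covariance the first model already has error of order
$\sqrt{d/n}$. It is present in the bound of Barzilai and Shamir as well,
through $K_1$: Assumptions~\ref{ass:tail} and~\ref{ass:fisher} force
$d\leq4K_1^2/\lambda_0$ (Appendix~\ref{app:background}). Substituting this
inequality recovers their theorem, with constants depending on the same
quantities as theirs.

\begin{corollary}[Theorem~4.1 of \citealp{barzilai2025}]\label{cor:original}
Let Assumptions~\ref{ass:regularity}--\ref{ass:fisher} hold. There are
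$c,C>0$, determined by $K_1,K_2,K_3,\lambda_0$ and $r$, such that if
$T\in\N$, $\delta\in(0,1)$ and $n\geq c(\log T+1)^2\log^2(7dT/\delta)$,
then with probability at least $1-\delta$,
\[
  \norm{\thetait{T}-\theta^\star}\leq C\sqrt{\frac{\log(4d/\delta)}{n}} .
\]
In fact, $n\geq c\log(4d/\delta)$ suffices, and the bound then holds for
all $T$ simultaneously.
\end{corollary}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}

We outline the argument here; the appendices contain the complete proof.
Let $S_t:=\sum_{j<t}\nabla\ell_j(\thetait{j})$, so that each batch is
evaluated at the parameter that generated it. This sum behaves like a
random walk. While the models stay near $\theta^\star$, a Chernoff bound
gives $\norm{S_t}\leq\epsilon t^{3/4}$, with $\epsilon$ of order
$\sqrt{(d+\log(1/\delta))/n}$. The same bound, applied to Hessians, shows
that $L_t$ is $\mu t$-strongly convex near $\theta^\star$, where
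$\mu=\lambda_0/2$.

Now take $s<t$. The first $s$ batches contribute nothing to
$\nabla L_t(\thetait{s})$, so
\[
  \mu t\norm{\thetait{t}-\thetait{s}}
  \leq\Big\|\sum_{j=s}^{t-1}\nabla\ell_j(\thetait{s})\Big\|
  \leq\norm{S_t-S_s}+K_2\sum_{j=s+1}^{t-1}\norm{\thetait{j}-\thetait{s}} .
\]
Consider a window that starts at $s$ and has length about $\mu s/(2K_2)$,
and let $t$ be the time of largest displacement in it. The last term is
then at most half of the left side, so the displacement is
$O(\epsilon s^{-1/4})$. Summing over consecutive windows gives
$O(\epsilon)$. Any exponent in $(1/2,1)$ could replace $3/4$: exceeding
$1/2$ makes the failure probabilities summable, and staying below $1$ makes
the displacements summable.

\section{Discussion}

Accumulation prevents collapse because the curvature of the cumulative loss
grows linearly in time, while its gradient noise grows sublinearly.
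Lemma~\ref{lem:stability} turns this into an error bound without using any
property of likelihoods.

We have not optimized the constants, and our argument does not recover the
asymptotic variance factor $\pi^2/6$ of \citet{dey2024}. Like the original
theorem, our result concerns the nearest stationary point, since the
quantitative assumptions only describe a neighborhood of $\theta^\star$.
The examples of collapse in \citet{barzilai2025} are separate results about
non-smooth families, and we do not revisit them.

\begin{thebibliography}{99}
\small

\bibitem[Barzilai and Shamir(2025)]{barzilai2025}
D.~Barzilai and O.~Shamir.
When models don't collapse: On the consistency of iterative MLE.
In \emph{NeurIPS}, 2025. arXiv:2505.19046.

\bibitem[Borkar(2008)]{borkar2008}
V.~S. Borkar.
\emph{Stochastic Approximation: A Dynamical Systems Viewpoint}.
Cambridge University Press, 2008.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
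O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Chewi and Wibisono(2026)]{chewi2026}
S.~Chewi and A.~Wibisono.
Complexity of non-log-concave sampling in Fisher information.
arXiv:2605.15859, 2026.

\bibitem[Dey and Donoho(2024)]{dey2024}
A.~Dey and D.~Donoho.
Universality of the $\pi^2/6$ pathway in avoiding model collapse.
arXiv:2410.22812, 2024.

\bibitem[Fong and Yiu(2024)]{fong2024}
E.~Fong and A.~Yiu.
Asymptotics for parametric martingale posteriors.
arXiv:2410.17692, 2024.

\bibitem[Gerstgrasser et~al.(2024)]{gerstgrasser2024}
M.~Gerstgrasser, R.~Schaeffer, A.~Dey, R.~Rafailov, et~al.
Is model collapse inevitable? Breaking the curse of recursion by
accumulating real and synthetic data.
In \emph{Conference on Language Modeling}, 2024.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
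\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Jin et~al.(2019)]{jin2019}
C.~Jin, P.~Netrapalli, R.~Ge, S.~M. Kakade, and M.~I. Jordan.
A short note on concentration inequalities for random vectors with
subgaussian norm.
arXiv:1902.03736, 2019.

\bibitem[Jin and Yu(2026)]{jinyu2026}
Y.~Jin and M.~Yu.
Maximum likelihood estimation for entity ranking under iterative synthetic
data augmentation.
arXiv:2609.32987, 2026.

\bibitem[Kushner and Clark(1978)]{kushner1978}
H.~J. Kushner and D.~S. Clark.
\emph{Stochastic Approximation Methods for Constrained and Unconstrained
Systems}. Springer, 1978.

\bibitem[Negrea(2022)]{negrea2022}
J.~Negrea.
\emph{Approximations and Scaling Limits of Markov Chains with Applications
to MCMC and Approximate Inference}.
PhD thesis, University of Toronto, 2022.

\bibitem[Qiu et~al.(2024)]{qiu2024}
J.~Qiu, B.~Ma, and A.~Milzarek.
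Convergence of SGD with momentum in the nonconvex case: A time window-based
analysis.
arXiv:2405.16954, 2024.

\bibitem[Shumailov et~al.(2024)]{shumailov2024}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal.
AI models collapse when trained on recursively generated data.
\emph{Nature}, 631:755--759, 2024.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Wu et~al.(2026)]{wu2026}
Y.~Wu, K.~Zhou, and W.~Su.
When does model collapse occur in structured interactive learning?
arXiv:2605.20151, 2026.

\end{thebibliography}

\appendix

\section{Background}\label{app:background}

Integrating
$\nabla^2p_\theta=p_\theta(\nabla f_\theta\nabla f_\theta^\top-\nabla^2f_\theta)$
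and using $\int\nabla^2p_\theta=0$ gives the information identity
\begin{equation}\label{eq:information}
  \Ical(\theta)=\E_\theta[\nabla^2f_\theta],
  \qquad\theta\in B_r(\theta^\star).
\end{equation}
In particular, $\lambda_0\leq K_2$. Under Assumption~\ref{ass:tail},
integrating the tail bound gives
\begin{equation}\label{eq:dimension}
  d\lambda_0\leq\operatorname{tr}\Ical(\theta^\star)
  =\E_{\theta^\star}\norm{\nabla f_{\theta^\star}}^2
  \leq\int_0^\infty4u\,e^{-u^2/(2K_1^2)}\,du=4K_1^2 .
\end{equation}

We use two textbook facts. The first is Hoeffding's lemma
\citep{hoeffding1963}: if $Y$ has mean zero and takes values in an interval
of length $2K$, then $\E e^{\eta Y}\leq e^{K^2\eta^2/2}$ for all
$\eta\in\R$. The second is that there is a set $\Ncal$ of at most $9^d$
unit vectors, namely a $\frac14$-net of the sphere, such that
\begin{equation}\label{eq:net}
  \norm{\bz}\leq2\max_{\bv\in\Ncal}\bv^\top\bz,
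  \qquad
  \norm{A}\leq2\max_{\bv\in\Ncal}|\bv^\top A\bv|
\end{equation}
for every $\bz\in\R^d$ and every symmetric $A\in\R^{d\times d}$
\citep[Sections~4.2 and~4.4]{vershynin2018}.

From now on, set
\[
  K:=\max(K_2,1),\qquad
  \mu:=\frac{\lambda_0}{2},\qquad
  \rho:=\min\Big(\frac r2,\frac{\lambda_0}{8K_3}\Big),\qquad
  \epsilon:=8K\sqrt{\frac{d+\log(1/\delta)}{n}},
\]
and let $B:=B_\rho(\theta^\star)$. Note that $\mu\leq K$. By
Assumptions~\ref{ass:hessian} and~\ref{ass:third}, each $\nabla\ell_j$ is
$K$-Lipschitz on $B$ and each $\nabla^2\ell_j$ is $K_3$-Lipschitz on $B$.

\section{Concentration}

Let $E_t$ be the event that $\thetait{0},\ldots,\thetait{t-1}$ are defined
and lie in $B$. On $E_t$, put
\[
  S_t:=\sum_{j<t}\nabla\ell_j(\thetait{j}),
  \qquad
  W_t:=\sum_{j<t}\Big(\nabla^2\ell_j(\thetait{j})-\Ical(\thetait{j})\Big).
\]

\begin{lemma}\label{lem:concentration}
Suppose $\epsilon\leq r$. With probability at least $1-\delta$, we have
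$\max(\norm{S_t},\norm{W_t})\leq\epsilon t^{3/4}$ for every $t\geq1$ for
which $E_t$ occurs.
\end{lemma}

\begin{proof}
Fix $\bv\in\Ncal$, and let $Y_\theta(\bx)$ be one of the three functions
\[
  \bv^\top\nabla f_\theta(\bx),
  \qquad
  \pm\,\bv^\top\big(\nabla^2f_\theta(\bx)-\Ical(\theta)\big)\bv .
\]
In each case,
\begin{equation}\label{eq:mgf}
  \E_\theta\, e^{\eta Y_\theta}\leq e^{K^2\eta^2/2}
  \qquad\text{for }\theta\in B\text{ and }0\leq\eta\leq r/2 .
\end{equation}
For the last two functions, this is Hoeffding's lemma together with
\eqref{eq:information}. For the first, we have
$\theta-\eta\bv\in B_r(\theta^\star)$ and $K_2\leq K^2$, so the Hessian
bound gives
\[
  1=\int p_{\theta-\eta\bv}
  =\E_\theta\,e^{f_\theta-f_{\theta-\eta\bv}}
  \geq\E_\theta\,e^{\eta Y_\theta-K^2\eta^2/2}.
\]

On $E_t$, let $Z_t:=\sum_{j<t}\sum_{i=1}^nY_{\thetait{j}}(\bx_i^{(j)})$.
The batches preceding batch $t-1$ determine both $E_t$ and
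$\thetait{t-1}$, and $E_t\subseteq E_{t-1}$. Conditioning on these batches,
applying \eqref{eq:mgf}, and iterating, we get
\[
  \E\big[\mathbf 1_{E_t}e^{\eta Z_t}\big]
  \leq e^{nK^2\eta^2/2}\,\E\big[\mathbf 1_{E_{t-1}}e^{\eta Z_{t-1}}\big]
  \leq\cdots\leq e^{ntK^2\eta^2/2}.
\]
Markov's inequality with $\eta=\epsilon t^{-1/4}/(2K^2)\leq r/2$ yields
\[
  \P\Big(E_t\text{ occurs and }Z_t/n\geq\tfrac12\epsilon t^{3/4}\Big)
  \leq e^{-a\sqrt t},
  \qquad
  a:=\frac{n\epsilon^2}{8K^2}=8\big(d+\log(1/\delta)\big).
\]
Since $a\sqrt t\geq a-1+\sqrt t$ and
$\sum_{t\geq1}e^{-\sqrt t}\leq\int_0^\infty e^{-\sqrt x}\,dx=2$, these
probabilities, summed over all $t$, all $\bv$ and the three functions,
total at most
\[
  3\cdot9^d\cdot2e^{1-a}=6e\,(9e^{-8})^d\,\delta^8\leq\delta .
\]
The three values of $Z_t/n$ are $\bv^\top S_t$ and $\pm\bv^\top W_t\bv$, so
\eqref{eq:net} finishes the proof.
\end{proof}

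\section{Deterministic Stability}

The next lemma is the heart of the argument, and involves no probability.

\begin{lemma}\label{lem:stability}
Let $\thetait{0},\ldots,\thetait{T}\in B$. Suppose that for each
$1\leq t\leq T$, the function $L_t$ is $\mu t$-strongly convex on $B$,
$\nabla L_t(\thetait{t})=0$, and $\norm{S_t}\leq\epsilon t^{3/4}$. Then
\[
  \norm{\thetait{T}-\thetait{0}}\leq\frac{40K\epsilon}{\mu^2}.
\]
\end{lemma}

\begin{proof}
Let $0\leq s<t\leq T$. We have $\nabla L_s(\thetait{s})=0$ (also for $s=0$,
as $L_0=0$), and hence
$\nabla L_t(\thetait{s})=\sum_{j=s}^{t-1}\nabla\ell_j(\thetait{s})$.
Replacing $\thetait{s}$ by $\thetait{j}$ in the $j$-th term turns this sum
into $S_t-S_s$. Strong convexity and the Lipschitz bound on $\nabla\ell_j$
therefore give
\begin{equation}\label{eq:key}
  \mu t\norm{\thetait{t}-\thetait{s}}
  \leq\norm{\nabla L_t(\thetait{s})}
  \leq2\epsilon t^{3/4}
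   +K\sum_{j=s+1}^{t-1}\norm{\thetait{j}-\thetait{s}} .
\end{equation}

Set $q:=1-\mu/(2K)\in[\frac12,1)$. Given an integer $1\leq u\leq T$, take
$s:=\lfloor qu\rfloor$, and choose $t\in\{s+1,\ldots,u\}$ to maximize
$D:=\norm{\thetait{t}-\thetait{s}}$. As $s+1>qu\geq qt$, the sum in
\eqref{eq:key} has at most $(1-q)t=\mu t/(2K)$ terms, each at most $D$.
Thus $\mu tD\leq2\epsilon t^{3/4}+\mu tD/2$. Using $t>qu\geq u/2$, we
obtain
\begin{equation}\label{eq:window}
  \norm{\thetait{u}-\thetait{\lfloor qu\rfloor}}
  \leq D\leq\frac{4\epsilon}{\mu}\,t^{-1/4}
  \leq\frac{5\epsilon}{\mu}\,u^{-1/4}.
\end{equation}

Starting from $T$, apply $u\mapsto\lfloor qu\rfloor$ until reaching $0$.
The positive integers visited, listed as $u_0<u_1<\cdots<u_m=T$, satisfy
$u_k\geq q^{-k}$. Summing \eqref{eq:window} over them,
\[
  \norm{\thetait{T}-\thetait{0}}
  \leq\frac{5\epsilon}{\mu}\sum_{k\geq0}q^{k/4}
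  \leq\frac{5\epsilon}{\mu}\cdot\frac{4}{1-q}
  =\frac{40K\epsilon}{\mu^2}. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let
\[
  \epsilon_0:=\min\Big(r,\frac{\lambda_0}{4},\frac{\mu^2\rho}{80K}\Big),
  \qquad
  c_0:=\Big(\frac{8K}{\epsilon_0}\Big)^2,
  \qquad
  C_0:=\frac{320K^2}{\mu^2}.
\]
The condition on $n$ says that $\epsilon\leq\epsilon_0$, and the claimed
error bound equals $R:=40K\epsilon/\mu^2\leq\rho/2$. We work on the event
of Lemma~\ref{lem:concentration} and show by induction that every
$\thetait{T}$ is defined and within distance $R$ of $\theta^\star$. This is
clear for $T=0$. Suppose it holds up to time $T-1$. Then $E_1,\ldots,E_T$
occur, so $\norm{S_t},\norm{W_t}\leq\epsilon t^{3/4}$ for all $t\leq T$.

\medskip\noindent\textbf{Curvature.}
For $1\leq t\leq T$ and $\theta\in B$, write
\[
  \nabla^2L_t(\theta)=\sum_{j<t}\Ical(\thetait{j})+W_t
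  +\sum_{j<t}\Big(\nabla^2\ell_j(\theta)-\nabla^2\ell_j(\thetait{j})\Big).
\]
The smallest eigenvalue is at least
$(\lambda_0-\epsilon-2\rho K_3)t\geq\mu t$, so $L_t$ is $\mu t$-strongly
convex on $B$.

\medskip\noindent\textbf{Existence.}
Let $\hat\theta$ minimize $L_T$ over the compact ball $B$, and put
$h:=\|\hat\theta-\thetait{T-1}\|$. The gradient
$\nabla L_T(\thetait{T-1})=S_T-S_{T-1}$ has norm at most $2\epsilon T$, so
strong convexity gives
\[
  0\geq L_T(\hat\theta)-L_T(\thetait{T-1})
  \geq-2\epsilon Th+\tfrac12\mu Th^2 .
\]
Hence $h\leq4\epsilon/\mu<R\leq\rho/2$. Since $B$ contains
$B_{\rho/2}(\thetait{T-1})$, the point $\hat\theta$ is interior to $B$, and
is therefore stationary. By strong convexity, any other stationary point of
$L_T$ lies outside $B$, and so is more than $\rho/2$ away from
$\thetait{T-1}$. Thus $\thetait{T}$ is defined and equals
$\hat\theta\in B$.

\medskip\noindent\textbf{Error.}
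All hypotheses of Lemma~\ref{lem:stability} now hold. It gives
$\norm{\thetait{T}-\theta^\star}\leq R$, which closes the induction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Let $\kappa:=1+4K_1^2/\lambda_0$. By \eqref{eq:dimension} and
$\log(4d/\delta)\geq1$,
\[
  d+\log(1/\delta)\leq\kappa\log(4d/\delta)
  \leq\kappa(\log T+1)^2\log^2(7dT/\delta).
\]
Both claims follow from Theorem~\ref{thm:main} with $c:=\kappa c_0$ and
$C:=\sqrt\kappa\,C_0$.
\end{proof}

\end{document}
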